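# Strong Gaussian Approximation in the Time-Frequency Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Komlós–Major–Tusnády theorem for the energy of a time series in the time-frequency plane. For a nonlinear, non-stationary series of length $N$ with geometric-moment contraction and light tails, the sequential integrated periodogram is coupled with a Gaussian field of the same mean and covariance, with uniform error $N^{1/6}$ up to logarithms. The exponent $1/6$ cannot be lowered. The obstruction is skewness: under a symmetry condition the error is polylogarithmic, and for stationary linear processes with positive spectral density such an error is attainable exactly when the innovations have zero third moment. Both upper bounds follow from a dimension-free coupling for families of quadratic forms. As an application, the white-noise bootstrap of Yang and Zhou is shown to have polynomially small coverage error, over the continuum of times and frequencies and simultaneously over bandwidths.

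**Contents.** 1. Introduction. 2. Problem Formulation. 3. Quadratic Forms. 4. Strong Approximation in Time and Frequency. 5. Bootstrap and Simultaneous Confidence Regions. 6. Proofs of Main Results. References. Appendix A. Supplemental Material.

## 1. Introduction

Time-frequency analysis describes how the energy of a signal is spread over time and frequency. For a record $X_1,\dots,X_N$, the energy accumulated up to rescaled time $u$ and below frequency $\theta$ is
$$
F_N(u,\theta)=\frac1{2\pi}\int_0^\theta\Big|\sum_{i\le uN}X_ie^{\sqrt{-1}\,i\lambda}\Big|^2\,\mathrm d\lambda,\qquad (u,\theta)\in[0,1]\times[0,\pi].
$$
This field, the sequential integrated periodogram, plays the role that the empirical distribution function plays for a random sample. Every quadratic statistic, including spectrograms and lag-window estimators, is a linear functional of it. For the empirical distribution function, the theorem of Komlós, Major and Tusnády [KMT75] replaces the whole random function by a Gaussian one, so accurately that simultaneous inference at nearly all resolutions becomes a Gaussian problem. We look for the corresponding theorem for $F_N$.

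The existing theory mostly gives weak limits. For integrated periodograms these go back to [GR53]; see [Pic85, KM96] for the sequential version and [DP09] for locally stationary series. For maximum deviations of stationary spectral estimates, see the Gumbel law of [LW10] and the Gaussian approximations of [CJMS23, KLP24]. Yang and Zhou [YZ22] obtained a Gumbel law for evolutionary spectra on a time-frequency grid, and calibrated simultaneous confidence regions (SCR) by simulating Gaussian white noise. They left open the behaviour on denser grids, as well as the reason why this bootstrap is more accurate than the limit law.

Our first contribution is the optimal rate of strong approximation for $F_N$, up to logarithms. The field fluctuates on the scale $\sqrt N$. We couple it with a Gaussian field with uniform error $N^{1/6}$, assuming neither smoothness in time nor a non-degenerate covariance. We then show that no coupling does better for a skewed stationary series, even a bounded i.i.d. one. Under a symmetry condition the error drops to a power of $\log N$. This contrasts with partial sums, where skewness does not affect the rate. We know of no earlier sharp coupling of $F_N$, even for Gaussian white noise.

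Our second contribution concerns inference. We couple the entire normalized error field of the estimator in [YZ22] with the same field computed from Gaussian white noise, for all times, frequencies and bandwidths at once. Their bootstrap therefore needs no grid, tolerates data-driven bandwidths, and has polynomially small coverage error. Extreme-value approximations typically have only logarithmic accuracy [Hal91]. Our moment assumption is stronger than the one in [YZ22].

For partial sums of dependent variables, strong approximation is well developed [BLW14, MS23, BKW24, LW26, BK26], and [WZ25] applies it to the short-time Fourier transform (STFT), which is linear in the data. The field $F_N$ involves all lags, so as a partial sum process it has both dimension and memory of order $N$. Our construction starts from the martingale embedding of Eldan, Mikulincer and Zhai [EMZ20], in which a random diffusion matrix is replaced by the square root of its mean square. We also borrow conditioning on separating innovations [BLW14], Bass's embedding [Bas83], decoupling [PG99] and iterated matrix Khintchine inequalities [HP93]. The new steps are a dimension-free operator-norm bound for the diffusion matrix of a family of quadratic forms, and a projection that separates its short-lag and long-lag parts. The second step produces the exponent $1/6$.

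Section 2 gives the setting. Section 3 treats general quadratic forms, Section 4 the field $F_N$, and Section 5 the bootstrap. The theorems are proved in Section 6 and the lemmas in Appendix A.

## 2. Problem Formulation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a random vector or matrix $Y$, $\|Y\|_q$ is the $L^q$ norm of $|Y|$ or $\|Y\|$.

**Definition 2.1** (Physical representation [Wu05, ZW09]). Let $\epsilon_i$ be i.i.d. elements of a Polish space and $\mathcal F_i=(\dots,\epsilon_{i-1},\epsilon_i)$. We observe centered variables $X_i=G_i(\mathcal F_i)$, $1\le i\le N$, where the filters may depend on $N$. Let $\delta_q(k)$ be the maximum over $i$ of the $L^q$ change in $X_i$ when $\epsilon_{i-k}$ is replaced by an independent copy. Put $X=(X_1,\dots,X_N)^T$.

- **Condition (a).** For some $C_0,\gamma>0$ and $\rho\in(0,1)$, we have $\|X_i\|_q\le C_0q^\gamma$ for all $i$ and $q\ge1$, and $\delta_2(k)\le C_0\rho^k$ for all $k$.
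- **Condition (b).** One of the following holds.
  - (b1) There is a measurable involution preserving the law of $\epsilon_0$ which, applied to all innovations, changes the sign of every $X_i$.
  - (b2) $X_i=\sum_{k\ge0}\psi_{i,k}\epsilon_{i-k}$, where $\mathbb E\epsilon_0=\mathbb E\epsilon_0^3=0$, $\mathbb E\epsilon_0^2=1$ and $\|\epsilon_0\|_q\le C_0q^\gamma$ for all $q\ge1$.
- **Condition (c).** $G_i=G(i/N,\cdot)$, where the filters $G(u,\cdot)$ are centered, satisfy (a) uniformly in $u$, and obey $\|G(u,\mathcal F_0)-G(u',\mathcal F_0)\|_2\le C_0|u-u'|$. With $r(u,k)=\mathrm{Cov}(G(u,\mathcal F_0),G(u,\mathcal F_k))$, the evolutionary spectral density $f(u,\theta)=\frac1{2\pi}\sum_kr(u,k)e^{\sqrt{-1}k\theta}$ is at least $f_*>0$.

Condition (a) is always in force, and it allows abrupt changes. Condition (c) is used only in Section 5.

**Example 2.2.** Time-varying ARMA, ARCH and GARCH models with symmetric innovations satisfy (b1). Threshold and bilinear models generally do not.

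**Definition 2.3** (Gaussian analogue). A Gaussian analogue of $XX^T$ is a symmetric matrix $Z$ with jointly Gaussian entries that have the same means and covariances as the products $X_iX_j$. For a symmetric matrix $A$, put
$$
\Delta(A)=X^TAX-\operatorname{tr}(AZ).
$$
The Gaussian field $F_N^Z$ is obtained from $F_N$ by replacing each $X_iX_j$ by $Z_{ij}$.

**Definition 2.4** (STFT-based estimator [YZ22]). Let $\tau\in\mathcal C^1[-1/2,1/2]$ be zero outside this interval, with $\int\tau^2=1$. Let $a$ be even and Lipschitz, with support in $[-1,1]$ and $a(0)=1$. With $\tau_i=\tau((i-\lfloor uN\rfloor)/n)$, define
$$
\hat f_{n,B}(u,\theta)=\frac1{2\pi n}\sum_{i,j}\tau_i\tau_j\,a\Big(\frac{i-j}B\Big)\cos((i-j)\theta)\,X_iX_j .
$$

Throughout, $s>0$ is fixed but arbitrarily large, and "with high probability" (w.h.p.) means with probability at least $1-N^{-s}$. Constants $C,c$ depend only on $s$, the kernels and the constants in the conditions. The letter $K$ denotes a quantity
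$$
K=C(\log N)^\kappa,\qquad\kappa=\kappa(\gamma),
$$
which may change from line to line. We do not optimize $\kappa$. Couplings are constructed for each $N\ge3$ on a suitable probability space.

## 3. Quadratic Forms

The mass of a matrix near its diagonal will be measured by
$$
\beta(A)^2=\sum_{i,j}\frac{A_{ij}^2}{(1+|i-j|)^2}.
$$

**Theorem 3.1.** *Assume (a). Let $A_1,\dots,A_d$ be symmetric $N\times N$ matrices with $\sum_pA_p^2\preceq I$, and write $A(x)=\sum_px_pA_p$.*

*(i) For each $h\ge1$ there is a Gaussian analogue such that, for every fixed $x$ with $|x|\le1$, w.h.p.*
$$
|\Delta(A(x))|\le Ke_h(x),\qquad e_h(x):=h+\min\Big\{\frac{\beta(A(x))}h,\frac{\sqrt N}{h^2}\Big\}.
$$

*(ii) Under (b) there is a Gaussian analogue for which this holds with $e_h(x)$ replaced by $1$.*

*Proof.* See Section 6.1. ∎

The number $d$ is unrestricted and the matrices need not commute. The coupling does not depend on $x$, so a union bound handles polynomially many directions. Taking $h=N^{1/6}$ gives the error $KN^{1/6}$. Taking $h=1$ gives $K(1+\beta(A(x)))$, so only short lags can prevent a polylogarithmic error.

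**Remark 3.2.** The growth of the moments in (a) only fixes a truncation level, and every $K$ in the proof is a polynomial in that level and $\log N$. With sufficiently many bounded moments, the theorem therefore holds with $K=CN^\varepsilon$ for any prescribed $\varepsilon>0$.

One particular family suits all time-frequency statistics. Let $\mathrm{TV}_k(A)$ be the total variation of the subdiagonal $(A_{i,i-k})_i$, extended by zeros, and put
$$
\|A\|_*^2=\sum_{k=0}^{N-1}(k+1)\,\mathrm{TV}_k(A)^2 .
$$

**Theorem 3.3.** *Assume (a). For each $h\ge1$ there is a Gaussian analogue such that, for every fixed symmetric $A$, w.h.p.*
$$
|\Delta(A)|\le K\Big(h\|A\|_*+\min\Big\{\frac{\beta(A)}h,\frac{\sqrt N\,\|A\|_*}{h^2}\Big\}\Big).
$$
*Under (b) there is one for which the bound is $K\|A\|_*$.*

*Proof.* See Section 6.2. ∎

**Example 3.4.** The matrix of $\sqrt{n/B}\,\hat f_{n,B}(u,\theta)$ has $\|A\|_*\le C\sqrt{B/n}$ and $\beta(A)\le CB^{-1/2}$. With $h=\max\{1,n^{1/4}B^{-1/2}\}$ the coupling error is $K(\sqrt{B/n}+n^{-1/4})$. Under (b) it is $K\sqrt{B/n}$. For comparison, at $n=N$ and $B\asymp N^{1/5}$, [KLP24] approximates the law of the maximum deviation at rates up to $N^{-2/35}$, under weaker moment and dependence conditions.

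## 4. Strong Approximation in Time and Frequency

The following is our main result.

**Theorem 4.1.** *Under (a) there is a Gaussian analogue such that w.h.p.*
$$
\sup_{0\le u\le1,\ 0\le\theta\le\pi}|F_N(u,\theta)-F_N^Z(u,\theta)|\le CN^{1/6}(\log N)^\kappa .
$$
*Under (a) and (b) the right-hand side can be replaced by $C(\log N)^\kappa$.*

*Proof.* See Section 6.2. ∎

A rectangle of duration $n$ and frequency width $1/B$ contains about $n/B$ cells of the smallest area allowed by the uncertainty principle, and its energy fluctuates on the scale $\sqrt{n/B}$. Under (b), one Gaussian field thus describes all rectangles down to a polylogarithmic number of cells.

### 4.1. Optimality of the rate

**Theorem 4.2.** *Let $X_i=G(\mathcal F_i)$ be a fixed stationary series satisfying (a), with*
$$
\mu_3:=\sum_{k\in\mathbb Z}\mathbb E(X_0X_k^2)\ne0 .
$$
*There is $c_0>0$ such that, for all large $N$, every Gaussian field $\Gamma$ with the same mean as $F_N$, and every coupling,*
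$$
\mathbb P\Big(\sup_{u,\theta}|F_N(u,\theta)-\Gamma(u,\theta)|>c_0N^{1/6}\Big)>c_0 .
$$

*Proof.* See Section 6.3. ∎

The covariance of $\Gamma$ is arbitrary here. The reason for the barrier is that $F_N$ records both the low-frequency energy of $X_i$ and the partial sums of $X_i^2$. Skewness correlates the former with the sum of squared increments of the latter. In a centered Gaussian field, linear and quadratic functionals are uncorrelated.

**Corollary 4.3.** *Let $X_i=\sum_{k\ge0}\psi_k\epsilon_{i-k}$ with geometrically decaying coefficients and $\sum_k\psi_k\neq0$. Let the innovations be standardized, with $\|\epsilon_0\|_q\le C_0q^\gamma$. The optimal uniform error of Gaussian approximation of $F_N$ is at most polylogarithmic if $\mathbb E\epsilon_0^3=0$, and is $N^{1/6}$ up to logarithms otherwise.*

*Proof.* Here $\mu_3=\mathbb E\epsilon_0^3\,(\sum_k\psi_k)(\sum_k\psi_k^2)$. Apply Theorems 4.1 and 4.2. ∎

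**Remark 4.4.** By Strassen's coupling theorem, when $\mu_3\ne0$ the Prokhorov distance between $N^{-1/2}F_N$ and $N^{-1/2}F_N^Z$ in the uniform norm is $N^{-1/3}$ up to logarithms. Under (b) it is at most $KN^{-1/2}$. For nonlinear series with $\mu_3=0$ that violate (b), we have only the upper bound.

## 5. Bootstrap and Simultaneous Confidence Regions

Let $\mathcal T$ be the set of all $\mathbf t=(u,\theta,n,B)$ with integers $1\le B\le n$, $\theta\in[0,\pi]$ and $n/2<\lfloor uN\rfloor\le N-n/2$. Put
$$
Y_N(\mathbf t)=\sqrt{\frac nB}\;\frac{\hat f_{n,B}(u,\theta)-\mathbb E\hat f_{n,B}(u,\theta)}{f(u,\theta)},\qquad
\varepsilon_{n,B}=\sqrt{\frac Bn}+\frac1{\sqrt B}+\frac nN .
$$
Let $Y_N^*$ be the same field computed from a vector $X^*$ of i.i.d. $\mathcal N(0,1)$ variables, for which $f=1/(2\pi)$. Its law involves no unknown quantity.

**Theorem 5.1.** *Under (a) and (c), $X$ and $X^*$ can be coupled so that w.h.p.*
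$$
|Y_N(\mathbf t)-Y_N^*(\mathbf t)|\le K\varepsilon_{n,B}\qquad\text{for all }\mathbf t\in\mathcal T .
$$

*Proof.* See Section 6.4. ∎

White noise thus reproduces every functional of the error field that is Lipschitz in the uniform norm. To obtain an SCR, fix a nonempty $\mathcal T_0\subset\mathcal T$ and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal T_0}|Y_N^*|$. Define
$$
\varepsilon_0=\sup_{\mathcal T_0}\varepsilon_{n,B},\qquad b_0=\sup_{\mathcal T_0}\sqrt{n/B}\,|\mathbb E\hat f_{n,B}-f| .
$$

**Theorem 5.2.** *Under (a) and (c), uniformly in $\alpha\in(0,1)$,*
$$
\Big|\mathbb P\Big(|\hat f_{n,B}-f|\le q_\alpha\sqrt{B/n}\;\hat f_{n,B}\ \text{ on }\mathcal T_0\Big)-(1-\alpha)\Big|\le K(\varepsilon_0+b_0).
$$
*Moreover, $|\mathbb E\hat f_{n,B}-f|\le K(1/B+n/N)$ on $\mathcal T$.*

*Proof.* See Section 6.5. ∎

When $\mathcal T_0$ consists of one bandwidth pair and the grid of [YZ22], this is their bootstrap SCR, apart from Monte Carlo error.

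**Example 5.3.** Let $\mathcal T_0$ contain all admissible $(u,\theta)$ and all $n$ and $B$ within fixed multiples of $N^{2/3}$ and $N^{1/3}$. The coverage error for $f$ itself is at most $KN^{-1/6}$. If any data-driven rule selects $(n,B)$ in this range, the selected region has coverage at least $1-\alpha-KN^{-1/6}$.

## 6. Proofs of Main Results

We may take $N$ large. Since $s$ is arbitrary, polynomially many high-probability events can be intersected. A random vector is *negligible* if its $L^2$ norm can be made at most $N^{-s}$. Couplings that share a marginal are glued in the usual way.

### 6.1. Proof of Theorem 3.1

Rotations of $\mathbb R^d$ preserve $\sum_pA_p^2$. We may therefore discard the kernel of $x\mapsto A(x)$ and assume $d\le N^2$. We use only that $\sum_pA_p^2\preceq CI$. Write
$$
\mathbf A(v,w)=(v^TA_pw)_{p\le d},\qquad \mathbf A[R]=(\operatorname{tr}A_pR)_{p\le d},\qquad Q=\mathbf A(X,X).
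$$
Then $\sum_p|A_pv|^2\le C|v|^2$ and $|\mathbf A(v,w)|\le C|v||w|$.

**Definition 6.1** (Local integral). A local integral is a random vector
$$
\mathcal I=\sum_b\int_0^{t_*}\xi_b\,\mathrm dW_b,\qquad \xi_b=\mathbf A[\varrho_b]+2\sum_{j\ne b}\mathbf A(\sigma_b,m_j),\qquad t_*\le K .
$$
Here the $W_b$ are independent Brownian motions in a filtration $(\mathcal B_t)$, and the following hold.

1. The vectors $m_b,\sigma_b\in\mathbb R^N$ and the matrix $\varrho_b$ are Borel functions of $(t,\omega_{b-1}(t),\omega_b(t))$. The processes $\omega_b$, $b\in\mathbb Z$, are progressively measurable and independent.
2. All entries of $m_b,\sigma_b,\varrho_b$ are bounded by $K$, and $\mathbb Em_b=0$. They vanish outside a range of at most $CN$ consecutive $b$.
3. For deterministic intervals $I_b$ of length at most $K$, $m_b$ and $\sigma_b$ are supported on $I_b$, and $\varrho_b$ on $I_b\times I_b$. Consecutive intervals overlap or abut, and no point lies in more than two.

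Fix $t$ and define
$$
\zeta_j=m_j-\mathbb E(m_j|\omega_{j-1})+\mathbb E(m_{j+1}|\omega_j),\qquad \xi_{bj}=2\mathbf A(\sigma_b,\zeta_j).
$$
The vector $\zeta_j$ is a function of $(\omega_{j-1},\omega_j)$, supported on $I_j\cup I_{j+1}$. It satisfies $\mathbb E(\zeta_j|\omega_{j-1})=0$, and $\sum_j\zeta_j=\sum_jm_j$. Hence
$$
\xi_b=\nu_b+\sum_{|j-b|\ge3}\xi_{bj},\qquad \nu_b:=\mathbf A[\varrho_b]-2\mathbf A(\sigma_b,m_b)+\sum_{|j-b|\le2}\xi_{bj}. \tag{6.1}
$$
The vector $\nu_b$ depends only on $\omega_{b-3},\dots,\omega_{b+2}$. We call the integral *balanced* if $\mathbb E\nu_b\sigma_b^T=0$ for all $b$ and $t$.

Let $\Xi$ and $U$ be the matrices with rows $\xi_b^T$ and $\nu_b^T$, and let $V=\Xi-U$. Thus $U$ is the short-lag part and $V$ the long-lag part. Put
$$
\Sigma=\mathbb E\,\Xi^T\Xi,\qquad S=(\mathbb EU^TU)^{1/2}.
$$
Each $\nu_b$ equals $\mathbf A[R]$ for a matrix $R$ with entries at most $K$, supported on $(I_{b-2}\cup\dots\cup I_{b+3})^2$. By Cauchy–Schwarz,
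$$
|\nu_b|\le K,\qquad \operatorname{tr}S^2\le KN,\qquad |Sx|\le K\beta(A(x)). \tag{6.2}
$$
We also have the crude bound $\|U\|+\|V\|\le KN$.

**Lemma 6.2.** *Up to a negligible vector, $Q-\mathbb EQ$ is a sum of at most three local integrals $\mathcal I_r$. The initial $\sigma$-field of each contains everything used in the earlier ones. Under (b) the integrals can be taken balanced. Under (b2) they are formed with $2N$ in place of $N$, and with another family satisfying $\sum_pA_p^2\preceq CI$.*

*Proof.* See Section A.1. ∎

**Lemma 6.3.** *For a local integral and fixed $t$ and $x$, w.h.p.*
$$
\|(U^TU)^{1/2}-S\|+\|(U^TU+V^TV)^{1/2}-\Sigma^{1/2}\|\le K, \tag{6.3}
$$
$$
|V^TUx|\le K(|Sx|+|x|). \tag{6.4}
$$
*If the integral is balanced, then also $\|(\Xi^T\Xi)^{1/2}-\Sigma^{1/2}\|\le K$ w.h.p.*

*Proof.* See Section A.2. ∎

Below, matrices are padded with zero rows when they are compared.

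**Lemma 6.4.** *For each $h\ge1$ there is a matrix $\tilde\Xi$, a Borel function of $(t,U,V)$, with $\tilde\Xi^T\tilde\Xi=\Sigma$ identically. For fixed $t$ and $|x|\le1$ it satisfies $|(\tilde\Xi-\Xi)x|\le Ke_h(x)$ w.h.p. For a balanced integral there is such a matrix with $e_h(x)$ replaced by $1$.*

*Proof.* See Section A.3. ∎

For each $\mathcal I_r$, attach fresh Brownian motions to the extra rows of $\tilde\Xi$, and include them in the initial $\sigma$-fields of the later integrals. Set
$$
\mathcal J_r=\int_0^{t_*}\tilde\Xi^T\,\mathrm dW .
$$
This martingale has the deterministic bracket $\int\Sigma\,\mathrm dt$. So $\mathcal J_r$ is Gaussian, is independent of $\mathcal B_0$, and has the covariance of $\mathcal I_r$. The $\mathcal I_r$ are uncorrelated and the $\mathcal J_r$ are independent. Therefore $\mathcal J=\sum_r\mathcal J_r$ is Gaussian with the covariance of $\mathcal I=\sum_r\mathcal I_r$.

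The bracket of $\langle\mathcal I_r-\mathcal J_r,x\rangle$ is $\int_0^{t_*}|(\tilde\Xi-\Xi)x|^2\mathrm dt$, and its integrand never exceeds $KN^2$. By Fubini's theorem and Markov's inequality, the times at which the bound of Lemma 6.4 fails have measure at most $N^{-2}$ w.h.p. The bracket is then at most $Ke_h(x)^2$. The exponential inequality for continuous martingales gives $|\langle\mathcal I-\mathcal J,x\rangle|\le Ke_h(x)$ w.h.p.

It remains to match the covariance exactly. For positive semidefinite matrices,
$$
\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}. \tag{6.5}
$$
As $\|Q\|_2\le CN$, Lemma 6.2 makes $\|\mathrm{Cov}\,Q-\mathrm{Cov}\,\mathcal I\|$ smaller than any prescribed power of $1/N$. Write $\mathcal J=(\mathrm{Cov}\,\mathcal I)^{1/2}g$ with $g$ standard normal. By (6.5), $(\mathrm{Cov}\,Q)^{1/2}g-\mathcal J$ is negligible. Finally, draw $Z$ from its conditional law given $\mathbf A[Z]=\mathbb EQ+(\mathrm{Cov}\,Q)^{1/2}g$. This proves (i), and the balanced case gives (ii). ∎

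### 6.2. Proof of Theorems 3.3 and 4.1

Let $J=\lceil\log_2N\rceil$ and let $\mathbf e_i$ be the coordinate vectors. For $0\le k<N$ and a dyadic interval $I\subset\{1,\dots,2^J\}$, put
$$
E_{I,k}=\sum_{i\in I,\ k<i\le N}\mathbf e_i\mathbf e_{i-k}^T,\qquad A_{I,k}=\frac{E_{I,k}+E_{I,k}^T}{\sqrt{k+1}} .
$$
We have $(E+E^T)^2\preceq2(EE^T+E^TE)$, and both products on the right are diagonal projections. Each index lies in $J+1$ dyadic intervals, so
$$
\sum_{I,k}A_{I,k}^2\preceq4(J+1)(1+\log N)\,I .
$$

The $k$-th subdiagonal of $A$ is a combination of indicators of initial segments, with total absolute weight at most $\mathrm{TV}_k(A)$. Each segment is a disjoint union of at most $J+1$ dyadic intervals. Thus $A=\sum x_{I,k}A_{I,k}$ with $|x|^2\le(J+1)\|A\|_*^2$. Theorem 3.3 follows from Theorem 3.1 by rescaling.

The matrix of $F_N(u,\theta)$ has entries $\sin((i-j)\theta)/(2\pi(i-j))$ for $i,j\le uN$, read as $\theta/(2\pi)$ on the diagonal. So $\mathrm{TV}_k\le C/(k+1)$ and $\|A\|_*^2\le C\log N$. Apply Theorem 3.3, with $h=N^{1/6}$ in the general case, to all values of $\lfloor uN\rfloor$ and a frequency grid of mesh $N^{-3}$. W.h.p. all entries of $XX^T$ and $Z$ are at most $K$. Both fields are then $KN^2$-Lipschitz in $\theta$, which proves Theorem 4.1. ∎

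### 6.3. Proof of Theorem 4.2

Let $\Omega=\mathrm{Cov}(X)$. We need the following standard bounds.

**Lemma 6.5.** *Under (a), the dependence measures of $X_i$ and $X_i^2$ decay geometrically in every $L^q$. Joint cumulants of orders two to four of these variables are at most $C\chi^D$ in absolute value, where $\chi<1$ and $D$ is the diameter of the set of time indices. Moreover $\|\Omega\|\le C$, and for symmetric $A$,*
$$
\big|\operatorname{var}(X^TAX)-2\|\Omega^{1/2}A\Omega^{1/2}\|_F^2\big|\le C\beta(A)^2. \tag{6.6}
$$

*Proof.* See Section A.4. ∎

If the theorem fails, there are couplings with $\sup|F_N-\Gamma|=o_{\mathbb P}(N^{1/6})$ along a subsequence. Put $M=\lfloor N^{1/3}\rfloor$ and $L=M^2$. For a field $\varphi$ define
$$
\Phi(\varphi)=\frac{2\pi}{\sqrt M}\,\varphi\Big(\frac{ML}N,\frac1L\Big),\qquad
y_l(\varphi)=\frac2{\sqrt L}\Big[\varphi\Big(\frac{lL}N,\pi\Big)-\varphi\Big(\frac{(l-1)L}N,\pi\Big)\Big],\quad 1\le l\le M.
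$$
The functional $\Phi$ is odd and $|y|$ is even. Both are Lipschitz in the uniform norm with constant $CM^{-1/2}\le CN^{-1/6}$.

Evaluate them at $F_N-\mathbb EF_N$. Then $y_l$ is $L^{-1/2}$ times the sum of $X_i^2-\mathbb EX_i^2$ over the $l$-th block of length $L$. Also $\Phi=M^{-1/2}(X^TAX-\mathbb EX^TAX)$, where $A_{ij}=\sin((i-j)/L)/(i-j)$ for $i,j\le ML$. This Toeplitz matrix has symbol $\pi\mathbf 1_{[-1/L,1/L]}$, so
$$
|A_{ij}|\le1/L,\qquad\|A\|\le\pi,\qquad\|A\|_F^2\le\pi M .
$$
By (6.6), $\|\Phi\|_2\le C$.

The variance $v_L=\mathbb Ey_1^2$ converges to some $v$. We have $v>0$, because $\mathrm{Cov}(L^{-1/2}\sum_{i\le L}X_i,\,y_1)\to\mu_3\neq0$. Put
$$
R=M^{-1/2}\sum_l(y_l^2-v_L).
$$
For $q\ge2$, the centered sum of $n$ consecutive terms of a stationary causal sequence has $L^q$ norm at most $C_q\sqrt n$ times the sum of its $L^q$ dependence measures [Wu05]. This gives $\|y_l\|_8\le C$. Resampling the $(l-k)$-th block of innovations changes $y_l$ in $L^8$, and hence $y_l^2$ in $L^4$, by an amount that decays geometrically in $k$, uniformly in $L$. The same inequality then gives $\|R\|_4\le C$. In particular,
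$$
|y|-\sqrt{Mv_L}=\frac R{2\sqrt v}+o_{\mathbb P}(1). \tag{6.7}
$$

Let $w_l=\mathrm{Cov}(X,y_l)$. The product formula for cumulants gives
$$
\mathbb E(\Phi R)=\frac1M\sum_l\Big[2w_l^TAw_l+\sum_{i,j}A_{ij}\operatorname{cum}(X_i,X_j,y_l,y_l)\Big].
$$
By Lemma 6.5 the inner cumulant sum is $\mathcal O(1/L)$. By the same lemma, $w_l$ is within Euclidean distance $CL^{-1/2}$ of $\mu_3L^{-1/2}$ times the indicator of block $l$. Within a block, $A_{ij}\ge\sin(1)/L$. Hence
$$
\liminf\mathbb E(\Phi R)\ge2\mu_3^2\sin1>0 .
$$

The products $\Phi R$ are bounded in $L^{4/3}$. Along a further subsequence, $(\Phi,R)$ therefore converges in law to a pair with $\mathbb E(\Phi_\infty R_\infty)>0$. By (6.7) and the Lipschitz bounds, the pair $\big(\Phi,\,2\sqrt v(|y|-\sqrt{Mv_L})\big)$ evaluated at $\Gamma-\mathbb E\Gamma$ has the same limit. That field has a symmetric law, so $(-\Phi_\infty,R_\infty)$ and $(\Phi_\infty,R_\infty)$ are equal in law. This is a contradiction. ∎

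### 6.4. Proof of Theorem 5.1

For $\mathbf t\in\mathcal T$ put $\phi=2\pi f(u,\theta)$ and
$$
w_{ij}=\frac{\tau_i\tau_j\,a((i-j)/B)}{\sqrt{nB}},\qquad A_{ij}=w_{ij}\cos((i-j)\theta).
$$
Then $Y_N=\phi^{-1}(X^TAX-\mathbb EX^TAX)$ and $Y_N^*=X^{*T}AX^*-\operatorname{tr}A$. Directly from the definitions,
$$
\|A\|_F\le C,\qquad\|A\|_*\le C\sqrt{B/n},\qquad\beta(A)\le CB^{-1/2}.
$$
Theorem 3.3 with $h=1$ couples $X$ and $X^*$ with Gaussian analogues $Z$ and $Z^*$. For each fixed $\mathbf t$, both errors are at most $K\varepsilon_{n,B}$ w.h.p.

Next we couple the centered Gaussian functionals $\mathcal L(A)=\operatorname{tr}A(Z-\Omega)$ and $\mathcal L^*(A)=\operatorname{tr}A(Z^*-I)$. Give the symmetric matrices the Hilbert norm $\beta$. By (6.6), the covariance operators of $\mathcal L$ and of $A\mapsto\mathcal L^*(\Omega^{1/2}A\Omega^{1/2})$ differ by at most $C$. By (6.5), so do their square roots. Driving both functionals by one standard Gaussian vector gives a coupling with
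$$
\|\mathcal L(A)-\mathcal L^*(\Omega^{1/2}A\Omega^{1/2})\|_2\le C\beta(A)\quad\text{for all symmetric }A. \tag{6.8}
$$
Since $|\sqrt z-\sqrt\phi|\le|z-\phi|/\sqrt\phi$ for $z\ge0$, we also have
$$
\|\Omega^{1/2}A\Omega^{1/2}-\phi A\|_F\le C\|(\Omega^{1/2}-\sqrt\phi\, I)A\|_F\le C\|(\Omega-\phi I)A\|_F. \tag{6.9}
$$

Let $\Omega_u=(r(u,i-j))_{i,j}$. For $j$ in the window, (a) and (c) give
$$
|\Omega_{ij}-r(u,i-j)|\le C\min\{\chi^{|i-j|},(n+|i-j|)/N\}. \tag{6.10}
$$
The rows of $A$ outside the window vanish, so Schur's test yields $\|(\Omega-\Omega_u)A\|_F\le Kn/N$. Furthermore,
$$
((\Omega_u-\phi I)A)_{ij}=\sum_kr(u,k)\,(w_{i+k,j}-w_{ij})\cos((i+k-j)\theta).
$$
There are at most $n+1$ nonzero columns of $w$, each of total variation at most $C(nB)^{-1/2}$. Hence
$$
\|(\Omega_u-\phi I)A\|_F\le CB^{-1/2}\sum_k|k\,r(u,k)|\le CB^{-1/2}.
$$
By (6.8) and (6.9), $\mathcal L(A)-\phi\mathcal L^*(A)$ is a sum of two centered Gaussian variables with standard deviations at most $K\varepsilon_{n,B}$. Gluing the three couplings proves the bound for each fixed $\mathbf t$.

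Finally, partition $\mathcal T$ into polynomially many cells on which $n$, $B$ and $\lfloor uN\rfloor$ are constant and $(u,\theta)$ varies by at most $N^{-8}$. The function $f$ is Hölder continuous of order $1/2$. W.h.p. all entries of $XX^T$, $X^*X^{*T}$, $Z$ and $Z^*$ are at most $K$, and then all the fields above oscillate by at most $K/N$ on each cell. A union bound finishes the proof. ∎

### 6.5. Proof of Theorem 5.2

We may assume that $K(\varepsilon_0+b_0)$ is small. Then $\sum_i\tau_i^2\tau_{i-k}^2\ge n/2$ for $|k|\le B$. Also $a\ge1/2$ near zero, and $\cos^2z+\cos^22z\ge7/16$ for all $z$. Hence $\operatorname{var}\mathcal L^*(A)=2\|A\|_F^2$ lies in $[c,C]$ on $\mathcal T_0$.

Choose one point of $\mathcal T_0$ in each cell that meets it, and let $\mathcal M$ be the maximum of $|\mathcal L^*(A)|$ over these points. Nazarov's inequality [CCK17, Lemma A.1] states that the maximum of $p\ge2$ centered jointly Gaussian variables with variances at least $c$ has density at most $C\sqrt{\log p}$. So $\mathcal M$ has density at most $K$. Also $\mathcal M\le K$ w.h.p.

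By Section 6.4, w.h.p. both $\sup_{\mathcal T_0}|Y_N|$ and $\sup_{\mathcal T_0}|Y_N^*|$ are within $K\varepsilon_0$ of $\mathcal M$. On that event $|\hat f/f-1|\le K\sqrt{B/n}\le1/2$, and therefore
$$
\Big|\sup_{\mathcal T_0}\sqrt{n/B}\,\frac{|\hat f-f|}{\hat f}-\mathcal M\Big|\le K(\varepsilon_0+b_0).
$$
So this supremum and $\sup_{\mathcal T_0}|Y_N^*|$ both have distribution functions within $K(\varepsilon_0+b_0)$ of the continuous distribution function of $\mathcal M$. The coverage bound follows.

The bias bound follows from (6.10), together with $n^{-1}\sum_i\tau_i\tau_{i-k}=1+\mathcal O((1+|k|)/n)$ and $a(k/B)=1+\mathcal O(|k|/B)$. ∎

## Appendix A. Supplemental Material

### A.1. Proof of Lemma 6.2

*Step 1: finite memory.* Let $\ell=\lceil C\log N\rceil$. Clip $\mathbb E(X_i|\epsilon_{i-\ell+1},\dots,\epsilon_i)$ at $\pm C(\log N)^\gamma$, center it, and call the result $\bar X_i$. Conditioning costs at most $C\rho^\ell$ in $L^2$, and interpolation with $L^8$ carries this to $L^4$. Clipping is controlled by the moment of order $\log N$. For large constants we get $\|X_i-\bar X_i\|_4\le N^{-s-2}$. So $Q-\bar Q$ is negligible, where $\bar Q=\mathbf A(\bar X,\bar X)$.

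*Step 2: three stages.* Cut the time axis into blocks of length $\ell$, and let $\eta_k$ be the innovations of block $k$. The coordinates of $\bar X$ in block $k$ depend only on $(\eta_{k-1},\eta_k)$. Let $\mathcal G_r$ be generated by the $\eta_k$ with $k\equiv1,\dots,r\pmod 3$, with $\mathcal G_0$ trivial. We represent $\mathbb E(\bar Q|\mathcal G_r)-\mathbb E(\bar Q|\mathcal G_{r-1})$ for $r=1,2,3$ in turn. We have
$$
\mathbb E(\bar Q|\mathcal G_r)=\mathbf A(\mu,\mu)+\mathbf A[\Theta],\qquad\mu=\mathbb E(\bar X|\mathcal G_r),\quad\Theta=\mathrm{Cov}(\bar X|\mathcal G_r).
$$
The entry $\Theta_{ij}$ vanishes unless the blocks of $i$ and $j$ are equal or adjacent. If the earlier block is $k$, it depends only on $\eta_{k-1},\eta_k,\eta_{k+1}$.

Put $k_b=3b+r$. Let $\mu_b$ be the restriction of $\mu$ to blocks $k_b,k_b+1,k_b+2$. Let $\Theta_b$ keep the entries of $\Theta$ whose earlier block is $k_b-1$, $k_b$ or $k_b+1$. Let $I_b$ be the union of blocks $k_b-1,\dots,k_b+2$.

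Let $\upsilon_b$ consist of a fresh random sign $\varsigma_b$ and those of $\eta_{k_b+1},\eta_{k_b+2}$ that were revealed in earlier stages. Then $(\mu_b,\Theta_b)$ is a function of $(\upsilon_{b-1},\eta_{k_b},\upsilon_b)$.

Round all entries toward zero on a grid of mesh $N^{-C}$, and center $\mu_b$ again. This changes $\mathbb E(\bar Q|\mathcal G_r)$ negligibly, into
$$
H=\sum_b\mathbf A[\Theta_b+\mu_b\mu_b^T]+\sum_{b\ne j}\mathbf A(\mu_b,\mu_j).
$$
Each pair $(\mu_b,\Theta_b)$ now takes at most $e^K$ values.

*Step 3: embedding.* Let $\mathcal B_0$ be generated by $\mathcal G_{r-1}$, the signs and the auxiliary variables of earlier stages. Given $\mathcal B_0$, the pairs $(\varsigma_b\mu_b,\Theta_b)$ are independent. Order their values lexicographically and apply the randomized conditional quantile transform. This yields i.i.d. standard normal variables $g_b$, independent of $\mathcal B_0$, such that $(\mu_b,\Theta_b)$ is a step function of $g_b$. The function has at most $e^K$ steps and is determined by $(\upsilon_{b-1},\upsilon_b)$.

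Realize $g_b=g_b(\infty)$, where $g_b(t)=\int_0^te^{-z/2}\mathrm dW_b(z)$ and the Brownian motions are independent of $\mathcal B_0$. Let $\mathcal B_t$ be generated by $\mathcal B_0$ and these motions up to time $t$, and put $\omega_b(t)=(\upsilon_b,g_b(t))$.

For bounded $\varphi$, the martingale $\mathbb E(\varphi(g_b)|\mathcal B_t)$ has diffusion coefficient $\mathbb E_\vartheta[\vartheta\,\varphi(g_b(t)+e^{-t/2}\vartheta)]$, with $\vartheta$ standard normal. This is at most $\sup|\varphi|$ in absolute value. Let $m_b=\mathbb E(\mu_b|\mathcal B_t)$. Let $\sigma_b$ and $\varrho_b$ be the diffusion coefficients of $m_b$ and of $\mathbb E(\Theta_b+\mu_b\mu_b^T|\mathcal B_t)$. Properties 1–3 of Definition 6.1 hold. Conditional independence and Itô's formula give
$$
\mathbb E(H|\mathcal B_{t_*})-\mathbb E(H|\mathcal G_{r-1})=\sum_b\int_0^{t_*}\xi_b\,\mathrm dW_b .
$$

To choose $t_*$, let $g'$ be a conditionally independent copy of $g$ given $\mathcal B_{t_*}$, and form $H'$ from it. The midpoint of $g_b$ and $g_b'$ has variance at least $1/2$. It is independent of their difference, which has variance $2e^{-t_*}$. So a given step separates them with probability at most $Ce^{-t_*/2}$. Since $|H|\le KN$,
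$$
\mathbb E|H-\mathbb E(H|\mathcal B_{t_*})|^2=\tfrac12\mathbb E|H-H'|^2\le KN^3e^{K}e^{-t_*/2}.
$$
This is negligible for a polylogarithmic $t_*$.

*Step 4: condition (b1).* The involution changes the sign of $\bar X$ and $\mu$ and preserves $\Theta$. All centering constants vanish, and rounding respects these parities. Now apply the involution to the innovations in each $\upsilon_b$, reverse each $\varsigma_b$, and keep each $g_b$. This map acts on each $\omega_b$ separately and preserves its law.

It leaves the conditional law of $(\varsigma_b\mu_b,\Theta_b)$ unchanged, and hence also its quantile function. So $m_b,\sigma_b,\zeta_b$ change sign, while $\varrho_b$ and $\nu_b$ do not. Thus $\mathbb E\nu_b\sigma_b^T=0$.

*Step 5: condition (b2).* Dropping the innovations with index at most $-N$ is negligible. We then have $X=\Psi\epsilon$ with $\epsilon\in\mathbb R^{2N}$ and $\|\Psi\|\le C$. Since $\sum_p(\Psi^TA_p\Psi)^2\preceq CI$, it suffices to treat quadratic forms in $\epsilon$.

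Clip and center the innovations as in Step 1. Restore the zero third moment by adding a negligible multiple of an independent, bounded, centered variable with third moment one. Call the resulting i.i.d. variables $\bar\epsilon_b$.

As in Skorokhod's embedding, their law is a mixture of centered laws on pairs $\{y,z\}$ with $-K\le y\le0\le z\le K$. In a first stage, reveal the pairs $(y_b,z_b)$. Here $\mu=0$ and $\Theta_b=|y_bz_b|\mathbf e_b\mathbf e_b^T$. Rounding and Step 3 give a local integral, which is balanced because $\sigma_b=0$.

In a second stage, run the Wright–Fisher diffusions
$$
\mathrm dM_b=v_b\,\mathrm dW_b,\qquad v_b^2=(z_b-M_b)(M_b-y_b),\qquad M_b(0)=0 .
$$
By Itô's formula, $\mathbb E(v_b^2|y_b,z_b)=|y_bz_b|e^{-t}$. So $M_b(\infty)\in\{y_b,z_b\}$, and we may take $\bar\epsilon_b=M_b(\infty)$. Since $\bar\epsilon_b^2=(y_b+z_b)\bar\epsilon_b-y_bz_b$, we obtain a local integral with $\omega_b=(y_b,z_b,M_b)$ and
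$$
m_b=M_b\mathbf e_b,\qquad\sigma_b=v_b\mathbf e_b,\qquad\varrho_b=(y_b+z_b)v_b\,\mathbf e_b\mathbf e_b^T .
$$
Its tail after $t_*=C\log N$ is negligible. Here $\zeta_j=m_j$, so the terms with $j\ne b$ in (6.1) contribute nothing to $\mathbb E\nu_b\sigma_b^T$, and the term $j=b$ cancels. The remaining term is proportional to
$$
\mathbb E[(y_b+z_b)v_b^2]=e^{-t}\,\mathbb E[(y_b+z_b)|y_bz_b|]=e^{-t}\,\mathbb E\bar\epsilon_b^3=0 .
$$
This integral is therefore balanced as well. ∎

### A.2. Proof of Lemma 6.3

Let $q=\lceil\log N\rceil$. By Markov's inequality it suffices to prove the bounds in $L^q$. All matrices below have dimensions polynomial in $N$. We use four tools.

**(T1) Bernstein.** If the $H_b$ are independent and positive semidefinite with $\|H_b\|\le\delta^2$, then
$$
\Big\|\sum_b(H_b-\mathbb EH_b)\Big\|_q\le C\sqrt q\,\delta\Big\|\sum_b\mathbb EH_b\Big\|^{1/2}+Cq\delta^2 .
$$
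This is the integrated form of [Tro12, Theorem 1.4].

**(T2) Khintchine.** For independent centered matrices $Y_j$, symmetrization and [Tro12, Theorem 1.5] give
$$
\Big\|\sum_jY_j\Big\|_q\le C\sqrt q\,\big(\|\mathrm{row}(Y_j)\|_q+\|\mathrm{col}(Y_j)\|_q\big),
$$
where row and col denote horizontal and vertical concatenation.

Now take two independent families of independent variables. Suppose $T_{jk}$ depends on the $j$-th member of the first and the $k$-th member of the second, and is centered in each given the other. Two applications of the inequality give $\|\sum T_{jk}\|_q\le Cq\sum_{i=1}^4\|\alpha_i\|_q$, where
$$
\alpha_1^2=\Big\|\sum T_{jk}T_{jk}^T\Big\|,\quad\alpha_2^2=\Big\|\sum T_{jk}^TT_{jk}\Big\|,\quad\alpha_3=\sup\sum x_j^TT_{jk}y_k,\quad\alpha_4=\sup\sum x_k^TT_{jk}y_j .
$$
The suprema are over families of vectors with $\sum|x_\cdot|^2=\sum|y_\cdot|^2=1$.

**(T3) Decoupling.** Consider tuples $(i_1,\dots,i_k)$ with $k\le3$. Attach to $i_l$ the window $i_l+w_l$, where $w_l$ is a fixed interval of at most seven integers. The $L^q$ norm of a sum over all tuples with pairwise disjoint windows is at most $C$ times the largest $L^q$ norm of the sum over a *separated product*. By this we mean a set $\mathcal S_1\times\dots\times\mathcal S_k$ in which all the windows, of the same or different types, are disjoint.

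To see this, colour the integers independently and uniformly with $k$ colours, and draw independent uniform residues $r_l$ modulo 7. Let $\mathcal S_l$ consist of those $i\equiv r_l$ for which $i+w_l$ has colour $l$ throughout. A tuple with overlapping windows is never selected. Every other tuple is selected with the same probability $7^{-k}k^{-\sum|w_l|}$. Minkowski's inequality gives the claim.

**(T4) Square roots.** Let $\Gamma,\Sigma\succeq0$ and $D_\lambda=(\Sigma+\lambda^2I)^{-1/2}$. Then
$$
\|\Gamma^{1/2}-\Sigma^{1/2}\|\le1+2\int_1^{N^3}\|D_\lambda(\Gamma-\Sigma)D_\lambda\|\,\mathrm d\lambda+N^{-3}\|\Gamma-\Sigma\| .
$$
Indeed,
$$
\Gamma^{1/2}-\Sigma^{1/2}=\frac2\pi\int_0^\infty\lambda^2\big[(\Sigma+\lambda^2I)^{-1}-(\Gamma+\lambda^2I)^{-1}\big]\mathrm d\lambda .
$$
The integrand has norm at most $\min\{1,\|\Gamma-\Sigma\|/\lambda^2\}$. With $E=D_\lambda(\Gamma-\Sigma)D_\lambda$ it equals $\lambda^2D_\lambda(I-(I+E)^{-1})D_\lambda$. Its norm is thus at most $2\|E\|$ when $\|E\|\le1/2$, and trivially otherwise.

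*Step 1: orthogonality.* The $\zeta_j$ are martingale differences. If $j\ne k$ and neither belongs to $\{b-1,b,b+1\}$, then $\sigma_b$ is independent of $(\zeta_j,\zeta_k)$. Hence $\mathbb E\xi_{bj}\xi_{bk}^T=0$.

We also have $\mathbb E\nu_b\xi_{bj}^T=0$ for $|j-b|\ge3$. For $j\ge b+3$, condition on $(\omega_i)_{i<j}$. For $j\le b-3$, the pair $(\nu_b-\xi_{b,b-2},\sigma_b)$ is independent of $\zeta_j$, and the term $\xi_{b,b-2}$ was just treated. Consequently $\mathbb EU^TV=0$ and
$$
\Sigma=S^2+\mathbb EV^TV=S^2+\mathbb E\Pi,\qquad\Pi:=\sum_{|j-b|\ge3}\xi_{bj}\xi_{bj}^T. \tag{A.1}
$$

*Step 2: deterministic bounds.* For real $y_b$ put $v=\sum_by_b\sigma_b$. The supports have bounded overlap, so
$$
\sum_j\Big|\sum_by_b\xi_{bj}\Big|^2=4\sum_{p,j}\langle A_pv,\zeta_j\rangle^2\le K\sum_p|A_pv|^2\le K|v|^2 .
$$
The roles of $b$ and $j$ can be exchanged. Hence
$$
\sum_j\Big|\sum_by_b\xi_{bj}\Big|^2\le K|y|^2,\qquad\sum_b\Big|\sum_jy_j\xi_{bj}\Big|^2\le K|y|^2. \tag{A.2}
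$$
In particular, all row and column sums of the array $|\xi_{bj}|^2$ are at most $K$.

Fix $\lambda\ge1$ and $D=D_\lambda$, so that $\|D\|\le1/\lambda$ and $D\Sigma D\preceq I$. By (T4), the square-root bounds follow once we show
$$
\|D(Y-\mathbb EY)D\|_q\le K/\lambda \tag{A.3}
$$
for $Y=U^TU$, for $Y=V^TV$, and in the balanced case for $Y=U^TV+V^TU$. For $U^TU$ we also need (A.3) with $S^2$ in place of $\Sigma$ in the definition of $D$. We will use the polarization identity
$$
vw^T+wv^T=\tfrac12(v+w)(v+w)^T-\tfrac12(v-w)(v-w)^T .
$$

*Step 3: local terms.* The matrices $D\nu_b\nu_b^TD$ have norm at most $K/\lambda^2$ and are independent along residue classes modulo 7. So (T1) gives (A.3) for $U^TU$, with either choice of $D$. In particular $\|UD\|_q\le K$.

The same argument applies to $\nu_b\pm\xi_{b,b+3}$ and to $\nu_b\pm\xi_{b,b-3}$, whose second-moment matrices sum to at most $2\Sigma$ by (A.1). By polarization, (A.3) holds for the part of $U^TV+V^TU$ with $|j-b|=3$.

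*Step 4: the terms $\xi_{bj}\xi_{bk}^T$ of $V^TV$ with $|j-k|\le2$.* By polarization it suffices, for $g\in\{0,1,2\}$, to treat the sum of
$$
H_{bj}=D(\xi_{bj}\pm\xi_{b,j+g})(\xi_{bj}\pm\xi_{b,j+g})^TD .
$$
The sum runs over the pairs for which $[b-1,b+1]$ and $[j-1,j+g+1]$ are disjoint. Its mean is at most $4I$ by (A.1). The row and column sums of $\|H_{bj}\|$ are at most $K/\lambda^2$ by (A.2).

Use (T3) to pass to a separated product, and let $\mathbb E_1$ integrate out the variables in the windows of $\mathcal S_1$. The matrices $\sum_b\mathbb E_1H_{bj}$ are independent over $j$. So (T1) gives
$$
\Big\|\sum_{b,j}(\mathbb E_1H_{bj}-\mathbb EH_{bj})\Big\|_q\le K/\lambda,\qquad\Big\|\sum_{b,j}\mathbb E_1H_{bj}\Big\|_q\le K .
$$
Given the variables in the windows of $\mathcal S_2$, the matrices $\sum_jH_{bj}$ are independent over $b$. A conditional application of (T1) gives $\|\sum_{b,j}(H_{bj}-\mathbb E_1H_{bj})\|_q\le K/\lambda$. This proves (A.3) for these terms. The case $g=0$ also shows that $\|D\Pi D\|_q\le K$.

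*Step 5: the terms of $V^TV$ with $|j-k|\ge3$.* These are centered. Use (T3) with windows of radius one around $b$, $j$ and $k$. Let $Y_j$ have rows $\xi_{bj}^T$, $b\in\mathcal S_1$. By (A.2), $\sum_jY_jY_j^T\preceq KI$.

Conditionally on $(\sigma_b)_{b\in\mathcal S_1}$, (T2) applies to $T_{jk}=DY_j^TY_kD$. First,
$$
\sum_{j,k}T_{jk}T_{jk}^T=\sum_jDY_j^T\Big(\sum_kY_kD^2Y_k^T\Big)Y_jD\preceq\frac K{\lambda^2}D\Pi D .
$$
So $\|\alpha_1\|_q\le K/\lambda$, and the same holds for $\alpha_2$. Next,
$$
\alpha_3=\sup\Big\langle\sum_jY_jDx_j,\sum_kY_kDy_k\Big\rangle\le K/\lambda^2 .
$$
Finally,
$$
\sum_{j,k}x_k^TT_{jk}y_j=\sum_b\operatorname{tr}\Big[\Big(\sum_j\xi_{bj}(Dy_j)^T\Big)\Big(\sum_k\xi_{bk}(Dx_k)^T\Big)\Big].
$$
Applying (A.2) to each coordinate of the vectors $Dy_j$ gives $\sum_b\|\sum_j\xi_{bj}(Dy_j)^T\|_F^2\le K/\lambda^2$, and likewise for the $x_k$. By Cauchy–Schwarz, $\alpha_4\le K/\lambda^2$. This completes (A.3) for $V^TV$ and proves (6.3).

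*Step 6: cross terms in the balanced case.* The terms with $|j-b|\ge4$ remain. These are exactly the pairs for which the windows $[b-3,b+2]$ and $[j-1,j]$ are disjoint. On a separated product, $T_{bj}=D\nu_b\xi_{bj}^TD$ is centered in $j$. It is centered in $b$ because $\mathbb E\nu_b\sigma_b^T=0$. From (6.2) and (A.2),
$$
\alpha_1\le\frac K\lambda\|UD\|,\qquad\alpha_2\le\frac K\lambda\|D\Pi D\|^{1/2},\qquad\alpha_3\le\frac K\lambda\sup\Big|\sum_jY_jDy_j\Big|\le\frac K{\lambda^2},
$$
$$
\alpha_4\le\sup\Big(\sum_{b,j}\langle x_j,D\nu_b\rangle^2\Big)^{1/2}\Big(\sum_{b,j}\langle D\xi_{bj},y_b\rangle^2\Big)^{1/2}\le\frac K\lambda\|UD\| .
$$
Now (T2) gives (A.3), which proves the last assertion of the lemma.

*Step 7: proof of (6.4).* Put $y_b=\langle\nu_b,x\rangle$. Then $|y|=|Ux|$ and $V^TUx=\sum_{|j-b|\ge3}y_b\xi_{bj}$.

For $j=b+3$ and for $j=b-3$, the terms are centered by Step 1 and independent along residue classes modulo 7. Their square function is at most $K|y|$. For $|j-b|\ge4$, decouple as in Step 6 and condition on the variables in the windows of $\mathcal S_1$. The vectors $\sum_by_b\xi_{bj}$ are then independent and centered over $j$, with square function at most $K|y|$ by (A.2).

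In both cases (T2) applies. Together with the $L^q$ form of (6.3), it gives
$$
\|V^TUx\|_q\le K\|Ux\|_q\le K(|Sx|+|x|).\qquad∎
$$

### A.3. Proof of Lemma 6.4

Suppose we find a Borel function $\hat\Xi$ of $(t,U,V)$ such that w.h.p.
$$
\|(\hat\Xi^T\hat\Xi)^{1/2}-\Sigma^{1/2}\|\le K,\qquad|(\hat\Xi-\Xi)x|\le Ke_h(x). \tag{A.4}
$$
Take the polar decomposition $\hat\Xi=O(\hat\Xi^T\hat\Xi)^{1/2}$, with $O$ the canonical partial isometry, and set
$$
\tilde\Xi=\begin{pmatrix}O\\ I-O^TO\end{pmatrix}\Sigma^{1/2}.
$$
The first factor is an isometry, and multiplying it by $(\hat\Xi^T\hat\Xi)^{1/2}$ gives $\hat\Xi$. So $\tilde\Xi^T\tilde\Xi=\Sigma$ and $\|\tilde\Xi-\hat\Xi\|\le K$ w.h.p., as required. In the balanced case, $\hat\Xi=\Xi$ works and gives the error $K$.

In general we first make the short-lag and long-lag parts orthogonal. Let $K_0\ge1$ be the bound in (6.3), and put $\lambda=\sqrt N/h+2K_0$. Let $E$ be spanned by the orthonormal eigenvectors $z_i$ of $S$ with eigenvalues $s_i>\lambda$. By (6.2), $\dim E\le Kh^2$.

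Let $P_1$ be the orthogonal projection onto $UE$, and put $V_1=(I-P_1)V$. Let $P$ be the spectral projection of $V_1V_1^T$ for the interval $(h^2,\infty)$. Then
$$
PP_1=0,\qquad\|(I-P)V_1\|\le h,\qquad|Pw|\le|V_1^Tw|/h\quad\text{for all }w. \tag{A.5}
$$
Define
$$
\hat\Xi=\begin{pmatrix}(I-P)U+PV\\ PU+(I-P)V\end{pmatrix}.
$$
We have $\hat\Xi^T\hat\Xi=U^TU+V^TV$, so the first half of (A.4) follows from (6.3). Moreover,
$$
|(\hat\Xi-\Xi)x|\le\sqrt2\,\big(|PUx|+\|(I-P)V\|\big). \tag{A.6}
$$

Let $x'$ be the component of $x$ orthogonal to $E$. We work on the event where (6.3) holds and (6.4) holds for $x'$ and every $z_i$. For $y\in E$ we have $|Uy|\ge|Sy|-K_0|y|\ge|Sy|/2$. Hence
$$
\|P_1V\|=\sup_{y\in E\setminus\{0\}}\frac{|V^TUy|}{|Uy|}\le2\Big(\sum_i\frac{|V^TUz_i|^2}{s_i^2}\Big)^{1/2}\le K\sqrt{\dim E}\le Kh .
$$
With (A.5) this gives $\|(I-P)V\|\le Kh$.

Next, for $y\in E$ we have $\langle Sy,Sx'\rangle=0$ and $|Sx'|\le\lambda$. So (6.3) yields
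$$
|\langle Uy,Ux'\rangle|\le K_0|Sy|+K_0\lambda|y|+K_0^2|y|\le3K_0|Sy|\le6K_0|Uy| .
$$
Thus $|P_1Ux'|\le6K_0$. Since $PP_1=0$, we have $PUx=PUx'$. By (A.5) and (6.4),
$$
|PUx|\le\frac{|V^TUx'|+\|P_1V\|\,|P_1Ux'|}h\le K\Big(\frac{|Sx'|}h+1\Big).
$$
Finally, (6.2) gives
$$
|Sx'|\le\min\{|Sx|,\lambda\}\le K\min\{\beta(A(x)),\sqrt N/h+1\}.
$$
Substituting these bounds in (A.6) proves the second half of (A.4). ∎

### A.4. Proof of Lemma 6.5

The first assertion follows from (a) by interpolation and Hölder's inequality. For the cumulants we follow [WS04, Proposition 2]. Split the ordered indices at their largest gap, which is at least $D/3$. In the later variables, replace all innovations up to the start of the gap by independent copies. The resulting cumulant vanishes by independence. By multilinearity and Hölder's inequality, the replacement changes it by at most $C\chi^D$.

The case of order two gives $\|\Omega\|\le C$. The difference in (6.6) equals $\sum A_{ij}A_{kl}\operatorname{cum}(X_i,X_j,X_k,X_l)$. Its absolute value is at most
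$$
\sum_{i,j}A_{ij}^2\sum_{k,l}|\operatorname{cum}(X_i,X_j,X_k,X_l)|\le C\beta(A)^2 .\qquad∎
$$
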